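# Forecasting Under Social Influence Without a Grain of Truth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents in a strongly connected network who average their Bayesian posteriors with their neighbors' beliefs eventually forecast correctly, provided that one of them gives the true state positive prior probability. We ask how much of this survives when no one does. We assume that signals are independent across agents, likelihoods are bounded below, and all self-confidences are comparable to a number $a$. If the true signal laws are a mixture of entertained states within a small distance $\delta$ of them, the long-run mean squared forecast error is $O(a^2\delta^4\Gamma)$. Here $\Gamma$ counts the meetings of two random walks on the network over a horizon $1/(a\delta^2)$. We prove a matching lower bound on every network when agents share a signal structure and all entertained states lie at distance of order $\delta$ from the truth. The constants do not depend on the size or shape of the network. In this setting, with self-confidence $1/2$, the error of $n$ agents has order $\delta^2/n+\delta^3$ on a ring, $\delta^2/n+\delta^4\log(1/\delta)$ on a two-dimensional torus, and $\delta^2/n+\delta^4$ on an expander. No network improves on the last order.**

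## I. Introduction

People often reason with a short list of theories, none of which is exactly right. A group of lenders may debate whether a default rate is four or six percent when it is in fact five. None of them can learn the true state. They may still predict well if they keep both theories alive in suitable proportions, and their ability to do so can depend on who listens to whom.

We study this question in the model of Tahbaz-Salehi, Sandroni, and Jadbabaie [1]. Each agent applies Bayes' rule to her latest signal and averages the result with the beliefs of her neighbors. The main theorem of [1] gives eventually correct forecasts on a strongly connected network under a very weak condition on priors: a single agent must give the true state positive probability. We quantify what is lost when this last *grain of truth* is removed.

Our results assume independent signals, likelihoods bounded below, and self-confidences comparable to their maximum $a$. First, we show that the grain of truth can be replaced by several false states, possibly held by different agents. If these states lie within a small distance $\delta$ of the truth and some mixture of them reproduces the true signal laws, the long-run mean squared forecast error is at most a constant times

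$$a^2\delta^4\,\Gamma(a\delta^2). \tag{1}$$

Here $\Gamma(\gamma)$ is the expected number of meetings of two random walks on the network, discounted at rate $\gamma$. The priors may contain any number of other states, and signal structures may differ across agents.

Second, we show that (1) cannot be improved on any network. It is also a lower bound when agents share a signal structure and all entertained states lie at distance of order $\delta$ from the truth. In that setting, with self-confidence $1/2$, a large expander has error of order $\delta^4$ and a large ring has error of order $\delta^3$. Planar networks with bounded degrees and equal weights on neighbors cannot go below order $\delta^4\log(1/\delta)$. We also give conditions under which agents persistently disagree by as much as they err.

The network results of [1] were extended to learning of the state in [2] and to random networks in [3]. Kayaalp *et al.* [4] show that linear averaging learns more slowly than log-linear averaging. All of these papers keep the grain of truth. Without it, a Bayesian concentrates on the states closest to the truth in relative entropy [5], and so do log-linear networks [6]. When the closest state is unique, their error in the setting of our matching bounds has order $\delta^2$, however many agents there are. The slower linear rule can therefore square the error of a Bayesian who sees every signal.

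The closest earlier work concerns a single agent who averages her posterior with her own prior, as in [7]. With suitably decreasing weights on the posterior, her forecast converges to the best mixture of her models (Martin and Tokdar [8]; Bervoets, Faure, and Renou [9]). For a constant weight, [9] proves concentration near that mixture as the weight tends to zero. Massari [10] shows that strong enough under-reaction can outperform Bayes' rule, and Dindo and Massari [11] find a related effect in market prices. The idea that linear averaging convexifies a wrong model belongs to this literature. In our results the weight on the posterior need not be small, because the network averages out the noise. To our knowledge, neither the upper nor the lower bound in terms of the network was known.

Golub and Jackson [12] characterize wise crowds in DeGroot's model by eigenvector centrality. Centrality does not determine the error here, since rings and regular expanders both have uniform centrality. Meetings of two walks, and the resulting distinction between dimensions one, two, and three, are familiar from harness processes [13] and directed polymers [14]. Our main task is to control the nonlinear belief dynamics uniformly over networks. For this we combine the logarithmic submartingale of [1] with a constrained form of the Gibbs variational principle.

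Sections II and III give the model and definitions. Section IV proves the upper bound and Section V the lower bounds. Section VI compares networks, and Section VII concludes.

## II. The Model

### A. States and Signals

There are $n$ agents and a finite set of states $\Theta$, with true state $\theta^*$. At each time $t\ge1$, agent $i$ observes a signal $s_t^i$ in a finite set $S_i$. Its law in state $\theta$ is $\ell_i(\cdot|\theta)$, and we write $p_i=\ell_i(\cdot|\theta^*)$. Signals are independent over time and across agents. The second requirement is stronger than in [1], which allows correlation within a period. We fix $\eta>0$ such that

$$\ell_i(s|\theta)\ge\eta\qquad\text{for all } i,s,\theta .$$

Agent $i$ has prior $\mu_{i,0}$. A state is *entertained* if some agent gives it positive prior probability. The set $\Theta_0$ of entertained states need not contain $\theta^*$. All probabilities refer to the true law, and $\mathbb E_t$ denotes expectation given all signals up to time $t$.

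### B. The Network

Influence is described by an irreducible stochastic matrix $A=(a_{ij})$ with positive diagonal. The *centrality* vector $v$ is the probability vector with $v'A=v'$. We call $a_{ii}$ the *self-confidence* of agent $i$, set $a=\max_i a_{ii}$, and fix $\alpha>0$ such that

$$a_{ii}\ge\alpha a\qquad\text{for all } i .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\eta$ and $\alpha$. We write $x\asymp y$ for $cy\le x\le Cy$.

### C. Belief Updates

The forecast of agent $i$ is $m_{i,t}=\sum_\theta\mu_{i,t}(\theta)\ell_i(\cdot|\theta)$. Beliefs follow the rule of [1]:

$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta). \tag{2}$$

States outside $\Theta_0$ keep probability zero. For $\theta\in\Theta_0$ and $t\ge n$, the vector $\mu_t(\theta)=(\mu_{i,t}(\theta))_i$ is strictly positive.

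We will work with the relative deviations

$$h_i^\theta=\frac{\ell_i(\cdot|\theta)}{p_i}-1,\qquad e_{i,t}=\frac{m_{i,t}}{p_i}-1=\sum_\theta\mu_{i,t}(\theta)h_i^\theta .$$

Both have mean zero under $p_i$, and $1+h_i^\theta$ and $1+e_{i,t}$ take values in $[\eta,1/\eta]$. Norms and inner products of functions on $S_i$ are those of $L^2(p_i)$. Let $\operatorname{dist}$ denote total variation distance. For distributions $m,m'$ on $S_i$ and $f=(m-m')/p_i$,

$$2\operatorname{dist}(m,m')\le\|f\|\le\max_s|f(s)|\le\operatorname{dist}(m,m')/\eta. \tag{3}$$

## III. Forecast Errors and Meetings

Since forecasts need not converge, we measure their accuracy on average. Write $\operatorname{Av}_T[f_t]=T^{-1}\sum_{t<T}f_t$.

*Definition 1:* The *forecast error* at time $t$ is $\mathcal E_t=\sum_i v_i\operatorname{dist}(m_{i,t},p_i)^2$. The *lower* and *upper long-run errors* are

$$\underline{\mathcal E}=\liminf_{T\to\infty}\operatorname{Av}_T[\mathcal E_t],\qquad \overline{\mathcal E}=\limsup_{T\to\infty}\operatorname{Av}_T[\mathcal E_t].$$

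If all forecasts are eventually correct in the sense of [1], then $\overline{\mathcal E}=0$.

*Definition 2:* For $\gamma\in(0,1)$, the *meeting number* of the network is

$$\Gamma(\gamma)=\sum_{k\ge0}(1-\gamma)^k\rho_k(A),\qquad \rho_k(A)=\sum_{i,j}v_i\,\big((A^k)_{ij}\big)^2 .$$

Draw an agent from $v$ and start two independent walks from her, each with transition matrix $A$. Then $\rho_k(A)$ is the probability that they are together after $k$ steps.

Each row of $A^{k+1}$ is a convex combination of rows of $A^k$. Jensen's inequality and $v'A=v'$ therefore show that $\rho_k(A)$ is nonincreasing in $k$. They also give $\rho_k(A)\ge H$, where $H=\sum_jv_j^2\ge1/n$. The function $\Gamma$ is nonincreasing, and

$$\max\{1,H/\gamma\}\le\Gamma(\gamma)\le1/\gamma. \tag{4}$$

Finally, for any nonincreasing sequence $x_k\ge0$ and any integer $L\ge1$, grouping terms in blocks of length $L$ gives

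$$\sum_{k\ge0}(1-\gamma)^kx_k\le L\sum_{k\ge0}(1-\gamma)^{Lk}x_k. \tag{5}$$

## IV. Forecast Accuracy in Strongly Connected Networks

The analysis in [1] rests on the potential $\sum_iv_i\log\mu_{i,t}(\theta^*)$. Applied to a false state, this potential charges each agent for all the noise in her own signal, although later averaging removes most of it. We will instead average beliefs over a range of scales before taking logarithms. An ordinary average would overlook agents who have nearly discarded the state, so we use a modified one. We begin with two lemmas about it.

Define the increasing concave function

$$\varphi(u)=\max_{r\ge1/2}\Big\{r\log\frac ur+r-1\Big\}=\begin{cases}u-1,&u\ge1/2,\\ \tfrac12\log(2u)-\tfrac12,&0<u<1/2.\end{cases}$$

The maximum is attained at $r=\max\{u,1/2\}$. For a probability vector $P$ and a positive vector $x$ of the same length, let

$$F(P,x)=\inf_{y>0}\sum_jP_j\big[\log y+\varphi(x_j/y)\big].$$

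*Lemma 1:* The function $F$ has the following properties.

(a) If $r_j\ge1/2$ for all $j$ and $\sum_jP_jr_j=1$, then $F(P,x)\ge\sum_jP_jr_j\log(x_j/r_j)$.

(b) There is a $y>0$ for which $r_j=\max\{x_j/y,1/2\}$ satisfies $\sum_jP_jr_j=1$. This $y$ attains the infimum, this $r$ gives equality in (a), and for every $j$,

$$\log y+\varphi(x_j/y)\ge\log x_j+(\sqrt{r_j}-1)^2 .$$

(c) $F$ is nondecreasing in $x$, satisfies $F(P,\lambda x)=F(P,x)+\log\lambda$ for $\lambda>0$, and obeys

$$\sum_jP_j\log x_j\le F(P,x)\le\max_{j:P_j>0}\log x_j .$$

*Proof:* For (a), insert $\varphi(x_j/y)\ge r_j\log(x_j/(yr_j))+r_j-1$ into the definition of $F$. The terms in $y$ cancel.

For (b), the sum $\sum_jP_j\max\{x_j/y,1/2\}$ moves continuously from infinity to $1/2$ as $y$ grows, so it equals one for some $y$. For this $y$ and the corresponding $r$, the inequalities used in (a) are equalities. The last claim follows because $u-1-\log u\ge(\sqrt u-1)^2$ and $\varphi(u)-\log u$ is decreasing on $(0,1/2]$.

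In (c), monotonicity and scaling are immediate. The two bounds follow by taking $r_j=1$ in (a) and $y=\max_{j:P_j>0}x_j$ in the definition. ∎

The second lemma follows $F$ through one period.

*Lemma 2:* There is a constant $\Lambda=\Lambda(\eta)\ge1$ with the following property. Suppose that $0<\delta\le\eta/5$ and $\gamma:=\Lambda a\delta^2\le\alpha a/2$, so that

$$B=(A-\gamma I)/(1-\gamma)$$

is stochastic. Let $\theta$ satisfy $\operatorname{dist}(\ell_j(\cdot|\theta),p_j)\le\delta$ for all $j$, and suppose that $x=\mu_t(\theta)$ is positive. Then, for every probability row vector $P$,

$$\begin{aligned}\mathbb E_tF(P,\mu_{t+1}(\theta))\ge{}&(1-\gamma)F(PB,x)+\gamma\sum_jP_j\log x_j-\gamma a\sum_jP_j^2\\&+\sum_jP_ja_{jj}\Big(\frac{\eta^2}{12}\|e_{j,t}\|^2-\langle h_j^\theta,e_{j,t}\rangle\Big).\end{aligned} \tag{6}$$

*Proof:* Constants in this proof depend only on $\eta$. Write $h_j$ and $e_j$ for $h_j^\theta$ and $e_{j,t}$. Outside norms and inner products, they are evaluated at $s_{t+1}^j$. By (3), $|h_j|\le\varepsilon:=\delta/\eta\le1/5$.

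Take $y$ and $r$ from Lemma 1(b) for the pair $(PA,x)$, and set

$$q_j=P_ja_{jj}r_j,\qquad u_j=(\sqrt{r_j}-1)^2,\qquad U=\sum_jP_ja_{jj}u_j,$$

$$J=\{j:r_j\ge3/4\},\qquad M=\sum_{j\in J}(PA)_jr_j .$$

These quantities are known at time $t$. Since $\sum_j(PA)_jr_j=1$ and $P_ja_{jj}\le(PA)_j$, we have $1/4\le M\le1$, $\sum_jq_j\le1$, and $\sum_{j\in J}q_j\le M$. Hence

$$X=\frac1M\sum_{j\in J}q_jh_j$$

satisfies $|X|\le\varepsilon$ and $\mathbb E_tX=0$. Put $\sigma^2=\mathbb E_tX^2$.

*Step 1: a bound for each signal profile.* Form a list of $2n$ values. For each $j$, it contains the posterior $x_j(1+h_j)/(1+e_j)$ with weight $P_ja_{jj}$, and the old belief $x_j$ with weight $(PA)_j-P_ja_{jj}$. By (2) and the concavity of $\varphi$, the quantity $F(P,\mu_{t+1}(\theta))$ is at least the value of $F$ on this weighted list.

Apply Lemma 1(a) to the list with the following test vector. For $j\in J$, use $r_j(1+h_j)/(1+X)$ for the posterior and $r_j/(1+X)$ for the old belief. For $j\notin J$, use $r_j$ for both. All entries are at least $1/2$ because $\varepsilon\le1/5$. Their weighted sum is $(M+MX)/(1+X)+1-M=1$.

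Recall that $x_j/r_j=y$ on $J$, and that $F(PA,x)=\sum_j(PA)_jr_j\log(x_j/r_j)$. We obtain

$$\begin{aligned}F(P,\mu_{t+1}(\theta))-F(PA,x)\ge{}&M\log(1+X)+\sum_{j\notin J}q_j\log(1+h_j)\\&-\sum_jq_j(1+z_j)\log(1+e_j),\end{aligned} \tag{7}$$

where $1+z_j=(1+h_j)/(1+X)$ on $J$ and $z_j=0$ off $J$.

*Step 2: expectations.* We have $1+z_j\ge2/3$ and $|z_j-\mathbf 1_J(j)h_j|\le\frac32|X|$. Also, $\log(1+u)\ge u-u^2$ for $|u|\le1/5$, and $-\log(1+e_j)\ge-e_j+\eta^2e_j^2/2$. Since $X$, $h_j$, and $e_j$ have conditional mean zero, the conditional expectation of the right side of (7) is at least

$$-\sigma^2-\varepsilon^2\sum_{j\notin J}q_j+\sum_jq_j\Big(\frac{\eta^2}3\|e_j\|^2-\frac32\sigma\|e_j\|\Big)-\sum_jP_ja_{jj}\tilde r_j\langle h_j,e_j\rangle, \tag{8}$$

where $\tilde r_j=r_j\mathbf 1_J(j)$.

Off $J$, we have $1/2\le r_j<3/4$, so $u_j$ is bounded below by an absolute constant. On $J$, we have $(r_j-1)^2=u_j(\sqrt{r_j}+1)^2\le5r_ju_j$. Thus

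$$\sum_{j\notin J}q_j\le CU,\qquad(\tilde r_j-1)^2\le Cr_ju_j\quad\text{for all } j. \tag{9}$$

By (9) and the arithmetic–geometric mean inequality,

$$\sum_jP_ja_{jj}|\tilde r_j-1|\,|\langle h_j,e_j\rangle|\le\frac{\eta^2}{12}\sum_jq_j\|e_j\|^2+C\varepsilon^2U,$$

$$\frac32\sigma\sum_jq_j\|e_j\|\le\frac{\eta^2}{12}\sum_jq_j\|e_j\|^2+C\sigma^2 .$$

To bound $\sigma$, write

$$MX=\sum_jP_ja_{jj}h_j+\sum_jP_ja_{jj}(\tilde r_j-1)h_j .$$

By independence across agents, the first sum has second moment at most $\varepsilon^2a^2\sum_jP_j^2$. By (9) and the Cauchy–Schwarz inequality, the second is at most $C\varepsilon\sqrt U$ in absolute value. Hence $\sigma^2\le C\varepsilon^2(a^2\sum_jP_j^2+U)$.

Insert these estimates into (8), and use $q_j\ge P_ja_{jj}/2$. For some $\Lambda=\Lambda(\eta)\ge1$,

$$\begin{aligned}\mathbb E_tF(P,\mu_{t+1}(\theta))\ge{}&F(PA,x)-\Lambda\delta^2\Big(a^2\sum_jP_j^2+U\Big)\\&+\sum_jP_ja_{jj}\Big(\frac{\eta^2}{12}\|e_j\|^2-\langle h_j,e_j\rangle\Big).\end{aligned} \tag{10}$$

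This fixes $\Lambda$. The argument so far has not involved $\gamma$.

*Step 3: absorbing $U$.* Since $PA=(1-\gamma)PB+\gamma P$ and $y$ is optimal for $(PA,x)$, Lemma 1(b) gives

$$F(PA,x)\ge(1-\gamma)F(PB,x)+\gamma\sum_jP_j(\log x_j+u_j).$$

Moreover, $\gamma\sum_jP_ju_j\ge\Lambda\delta^2U$. Substitution into (10) proves (6). ∎

We can now state the guarantee.

*Theorem 1:* In the model of Section II, there are constants $\delta_0>0$ and $C$, depending only on $\eta$ and $\alpha$, for which the following holds. Let $0<\delta\le\delta_0$. Let $\pi$ be a distribution on $\Theta_0$ such that $\operatorname{dist}(\ell_i(\cdot|\theta),p_i)\le\delta$ for all $i$ and all $\theta$ in its support. Put

$$\beta^2=\sum_iv_i\operatorname{dist}\Big(\sum_\theta\pi(\theta)\ell_i(\cdot|\theta),\,p_i\Big)^2 .$$

Then, almost surely,

$$\overline{\mathcal E}\le C\big(\beta^2+a^2\delta^4\,\Gamma(a\delta^2)\big).$$

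No agent needs to know $\pi$ or to start with positive belief on its whole support. States outside that support may be far from the truth. If $\theta^*\in\Theta_0$, we may concentrate $\pi$ on $\theta^*$ and let $\delta\to0$. By (4), this gives $\overline{\mathcal E}=0$, the time-averaged form of Theorem 1 of [1].

*Example 1:* Every agent tosses a fair coin. The entertained probabilities of heads are $1/2-\delta/2$ and $1/2+\delta$. A Bayesian who entertains both and sees all tosses converges to the first value, so her error tends to $\delta^2/4$.

Now let each of $n\ge2$ agents put weight $1/2$ on herself and divide the rest equally among the others. Then $\rho_k(A)\le1/n+4^{-k}$. The mixture $\pi=(2/3,1/3)$ has $\beta=0$, so for small $\delta$ the error is at most $C(\delta^2/n+\delta^4)$. The same bound holds if any finite set of further probabilities in $[1/4,3/4]$ is entertained.

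*Proof of Theorem 1:* Choose $\delta_0$ so that Lemma 2 applies, and take $\gamma$ and $B$ from that lemma. Note that $v'B=v'$. Let $B^k_i$ be row $i$ of $B^k$, and define

$$\Psi(x)=\gamma\sum_{k\ge0}(1-\gamma)^k\sum_iv_iF(B_i^k,x),\qquad\Phi_t=\sum_\theta\pi(\theta)\Psi(\mu_t(\theta)).$$

By Lemma 1(c), $-\infty<\Phi_t\le0$ for $t\ge n$, and the $k=0$ term of $\Psi(x)$ is $\gamma\sum_iv_i\log x_i$.

Apply (6) with $P=B_i^k$, multiply by $\gamma(1-\gamma)^kv_i$, and sum over $i$ and $k$. The first two terms on the right add up to exactly $\Psi(x)$. For the third term, $\rho_k(B)$ is nonincreasing and $0\le(1-\gamma)B\le A$ entrywise. So (5) gives

$$\sum_k(1-\gamma)^k\rho_k(B)\le3\sum_k(1-\gamma)^{3k}\rho_k(B)\le3\Gamma(\gamma).$$

Now average over $\pi$ and write $b_j=\sum_\theta\pi(\theta)h_j^\theta$. We find

$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t&\ge\sum_jv_ja_{jj}\Big(\frac{\eta^2}{12}\|e_{j,t}\|^2-\langle b_j,e_{j,t}\rangle\Big)-3a\gamma^2\Gamma(\gamma)\\&\ge a\big(c\,\mathcal E_t-C\beta^2-3\gamma^2\Gamma(\gamma)\big).\end{aligned} \tag{11}$$

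The second line uses $\langle b,e\rangle\le\eta^2\|e\|^2/24+6\|b\|^2/\eta^2$, the bounds $\alpha a\le a_{jj}\le a$, and (3).

By (2), $\eta A\mu_t(\theta)\le\mu_{t+1}(\theta)\le\eta^{-1}A\mu_t(\theta)$. Lemma 1(c) then gives $|\Phi_{t+1}-\mathbb E_t\Phi_{t+1}|\le2\log(1/\eta)$. The strong law for bounded martingale differences, together with $\Phi_T\le0$, yields

$$\limsup_{T\to\infty}\frac1T\sum_{t=n}^{T-1}\big(\mathbb E_t\Phi_{t+1}-\Phi_t\big)\le0\quad\text{almost surely.}$$

Hence $\overline{\mathcal E}\le C(\beta^2+\gamma^2\Gamma(\gamma))$ by (11). Since $\gamma=\Lambda a\delta^2$ with $\Lambda\ge1$ and $\Gamma$ is nonincreasing, the theorem follows. ∎

## V. Lower Bounds: Persistent Error and Disagreement

An agent who forecasts well with false states must remain uncertain among them. Her next signal then moves her forecast, and the network can dilute that movement only at a limited speed. This section turns that observation into lower bounds.

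Throughout the section, agents have a *common signal structure*: $S_i=S$ and $\ell_i=\ell$ for all $i$. We drop the agent index from $p$ and $h^\theta$, and define

$$d=\min_{\theta\in\Theta_0}\operatorname{dist}(\ell(\cdot|\theta),p),\qquad D=\max_{\theta\in\Theta_0}\operatorname{dist}(\ell(\cdot|\theta),p).$$

We assume $d>0$, so that $0<d\le D<1$. Let $\beta_0$ be the distance from $p$ to the convex hull of $\{\ell(\cdot|\theta):\theta\in\Theta_0\}$.

Multiplying (2) by $h^\theta$ and summing over $\theta$ gives

$$e_{i,t+1}=\sum_ja_{ij}e_{j,t}+a_{ii}\zeta_{i,t+1},\qquad\zeta_{i,t+1}=\frac{K_{i,t}(s^i_{t+1},\cdot)}{1+e_{i,t}(s^i_{t+1})}, \tag{12}$$

where

$$K_{i,t}(s,s')=\sum_\theta\mu_{i,t}(\theta)\big(h^\theta(s)-e_{i,t}(s)\big)\big(h^\theta(s')-e_{i,t}(s')\big).$$

Put $\bar\zeta_{i,t}=\mathbb E_t\zeta_{i,t+1}$ and $\sigma_{i,t}^2=\mathbb E_t\|\zeta_{i,t+1}-\bar\zeta_{i,t}\|^2$.

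*Lemma 3:* For all $i$ and $t$,

$$\|\bar\zeta_{i,t}\|\le CD^2\|e_{i,t}\|,\qquad\sigma_{i,t}^2\ge cd^4-CD^2\|e_{i,t}\|^2 .$$

*Proof:* We omit the indices. The matrix with entries $\sqrt{p(s)p(s')}\,K(s,s')$ is positive semidefinite. Its trace is $\tau=\sum_\theta\mu(\theta)\|h^\theta\|^2-\|e\|^2$, so (3) gives

$$\max\{0,4d^2-\|e\|^2\}\le\tau\le D^2/\eta^2 .$$

Its squared Frobenius norm is $N^2=\sum_sp(s)\|K(s,\cdot)\|^2$. Since $|S|\le1/\eta$, we have $\eta\tau^2\le N^2\le\tau^2$.

Because $\sum_sp(s)K(s,\cdot)=0$,

$$\bar\zeta=-\sum_sp(s)K(s,\cdot)\frac{e(s)}{1+e(s)} .$$

Thus $\|\bar\zeta\|\le N\|e\|/\eta$, which proves the first claim. Also,

$$\mathbb E_t\|\zeta\|^2\ge\eta^2N^2\ge\eta^3\tau^2\ge\eta^3\big(16d^4-8d^2\|e\|^2\big).$$

Subtracting $\|\bar\zeta\|^2$ and using $d\le D<1$ proves the second. ∎

For a profile $z=(z_1,\dots,z_n)$ of functions on $S$, let $|z|_v^2=\sum_iv_i\|z_i\|^2$. By Jensen's inequality, $A$ does not increase this norm. Neither does the centering projection $I-\mathbf 1v'$, which commutes with $A$. By (3), $|e_t|_v^2\asymp\mathcal E_t$.

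*Lemma 4:* Let $\Pi$ be $I$ or $I-\mathbf 1v'$, let $0<\lambda<1$, and put

$$G_j=\sum_{k\ge0}\lambda^{2k}\sum_iv_i\big((A^k\Pi)_{ij}\big)^2 .$$

Then $G_j\le v_j/(1-\lambda^2)$. Moreover, almost surely as $T\to\infty$,

$$\operatorname{Av}_T\Big[\sum_jG_ja_{jj}^2\sigma_{j,t}^2\Big]\le C\operatorname{Av}_T\big[|\Pi e_t|_v^2\big]+C\Big(\frac{aD^2}{1-\lambda}\Big)^2\operatorname{Av}_T\big[|e_t|_v^2\big]+o(1).$$

*Proof:* We have $\sum_iv_i((A^k)_{ij})^2\le\sum_iv_i(A^k)_{ij}=v_j$. Centering lowers the first sum by exactly $v_j^2$. This proves the bound on $G_j$.

Let $\xi_{j,t+1}=a_{jj}(\zeta_{j,t+1}-\bar\zeta_{j,t})$. Given the past, these variables are centered and independent across agents. Define

$$Z_0=0,\qquad Z_{t+1}=\lambda AZ_t+\Pi\xi_{t+1},\qquad V(z)=\sum_{k\ge0}\lambda^{2k}|A^kz|_v^2 .$$

The quadratic form $V$ satisfies $V(\lambda Az)=V(z)-|z|_v^2$. Therefore

$$\mathbb E_tV(Z_{t+1})-V(Z_t)=-|Z_t|_v^2+\sum_jG_ja_{jj}^2\sigma_{j,t}^2 .$$

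Since $\lambda<1$ and the $\xi_t$ are bounded, the sequence $V(Z_t)$ is bounded. By the strong law for bounded martingale differences, almost surely,

$$\operatorname{Av}_T\Big[\sum_jG_ja_{jj}^2\sigma_{j,t}^2\Big]=\operatorname{Av}_T\big[|Z_t|_v^2\big]+o(1). \tag{13}$$

It remains to compare $Z_t$ with the errors. By (12), the difference $Y_t=\Pi e_t-Z_t$ satisfies

$$Y_{t+1}=\lambda AY_t+(1-\lambda)A\Pi e_t+\Pi\,(a_{jj}\bar\zeta_{j,t})_j .$$

Lemma 3 gives $|Y_{t+1}|_v\le\lambda|Y_t|_v+(1-\lambda)f_t$, where

$$f_t=|\Pi e_t|_v+\frac{CaD^2}{1-\lambda}|e_t|_v .$$

By convexity, $|Y_{t+1}|_v^2\le\lambda|Y_t|_v^2+(1-\lambda)f_t^2$. Summing over $t$ gives $\operatorname{Av}_T[|Y_t|_v^2]\le\operatorname{Av}_T[f_t^2]+o(1)$. Now use $|Z_t|_v^2\le2|\Pi e_t|_v^2+2|Y_t|_v^2$ in (13). ∎

*Theorem 2:* In the model of Section II with a common signal structure and $d>0$, almost surely,

$$\underline{\mathcal E}\ge\max\big\{\beta_0^2,\;c\,a^2d^4\,\Gamma(aD^2)\big\},$$

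where $c>0$ depends only on $\eta$ and $\alpha$.

In particular, $\underline{\mathcal E}\ge ca^2d^4$ whatever else is entertained. With a common signal structure, the grain of truth in [1] therefore cannot be weakened to the truth lying in the convex hull of the entertained states. At fixed self-confidence, adding agents or links cannot make the error arbitrarily small.

*Proof of Theorem 2:* Every forecast lies in the convex hull of the entertained laws, so $\mathcal E_t\ge\beta_0^2$.

For the other bound, apply Lemma 4 with $\Pi=I$ and $\lambda^2=1-aD^2$. Then $1-\lambda\ge aD^2/2$, $\sum_jG_j=\Gamma(aD^2)$, and $G_j\le v_j/(aD^2)$. By Lemma 3,

$$\sum_jG_ja_{jj}^2\sigma_{j,t}^2\ge\alpha^2a^2\sum_jG_j\big(cd^4-CD^2\|e_{j,t}\|^2\big)\ge ca^2d^4\,\Gamma(aD^2)-C|e_t|_v^2 .$$

Lemma 4 now gives $ca^2d^4\Gamma(aD^2)\le C\operatorname{Av}_T[|e_t|_v^2]+o(1)$, and (3) completes the proof. ∎

When the entertained states are at comparable distances from the truth, the two theorems match.

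*Corollary 1:* Suppose that agents have a common signal structure and that $0<\kappa\delta\le d\le D\le\delta\le\delta_0$. Then, almost surely,

$$\underline{\mathcal E}\asymp\overline{\mathcal E}\asymp\beta_0^2+a^2\delta^4\,\Gamma(a\delta^2),$$

with constants depending only on $\eta$, $\alpha$, and $\kappa$.

*Proof:* Apply Theorem 1 to a mixture at distance $\beta_0$ from $p$. Then apply Theorem 2, noting that $\Gamma(aD^2)\ge\Gamma(a\delta^2)$. ∎

With a grain of truth, the agents of [1] also reach agreement. Without one, disagreement can account for a fixed share of the error. Define

$$\mathcal D_t=\sum_iv_i\operatorname{dist}\Big(m_{i,t},\sum_jv_jm_{j,t}\Big)^2 .$$

*Theorem 3:* Assume the hypotheses of Corollary 1 with $\beta_0=0$, and put $\gamma=a\delta^2$. There is a constant $c_0=c_0(\eta,\alpha,\kappa)>0$ such that, if

$$a^2\delta^2\,\Gamma(\gamma)\le c_0\qquad\text{and}\qquad\Gamma(\gamma)\ge2H/\gamma,$$

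then the lower and upper limits of $\operatorname{Av}_T[\mathcal D_t]$ are almost surely of order $a^2\delta^4\Gamma(\gamma)$. The constants depend only on $\eta$, $\alpha$, and $\kappa$.

The first condition says that the error is a small fraction of $\delta^2$. The second says that the two walks meet at least twice as often as they would from independent starting points drawn from $v$.

*Proof:* Let $R=a^2\delta^4\Gamma(\gamma)$ and $\Pi=I-\mathbf 1v'$. By (3), $\mathcal D_t\asymp|\Pi e_t|_v^2\le|e_t|_v^2$. Theorem 1 gives

$$\limsup_T\operatorname{Av}_T\big[|e_t|_v^2\big]\le CR\le Cc_0\delta^2, \tag{14}$$

which proves the upper bound.

For the lower bound, let $L$ be an integer to be chosen, and set $\lambda^2=(1-\gamma)^L$. Since $\Gamma\ge1$, we have $\gamma\le a\delta\le\sqrt{c_0}$. If $c_0\le L^{-2}$, then $L\gamma\le1$ and hence $1-\lambda\ge L\gamma/4$. In Lemma 4, we have $G_j\le v_j/\gamma$. By (5),

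$$G:=\sum_jG_j=\sum_k(1-\gamma)^{Lk}(\rho_k(A)-H)\ge\frac{\Gamma(\gamma)-H/\gamma}L\ge\frac{\Gamma(\gamma)}{2L}.$$

Using Lemma 3 and $\|e_{j,t}\|^2\le2\|(\Pi e_t)_j\|^2+2|e_t|_v^2$, we get

$$\sum_jG_ja_{jj}^2\sigma_{j,t}^2\ge a^2G\big(c\delta^4-C\delta^2|e_t|_v^2\big)-C|\Pi e_t|_v^2 .$$

If $c_0$ is small enough, (14) shows that the time average of the expression in parentheses is eventually at least $c\delta^4/2$. Lemma 4 and (14) then yield

$$\frac{cR}L\le C\liminf_T\operatorname{Av}_T\big[|\Pi e_t|_v^2\big]+\frac{CR}{L^2},$$

with constants that do not depend on $L$ or $c_0$. Choose $L$ so that the last term is at most half of the left side, and then choose $c_0$. ∎

## VI. The Role of Network Structure

Corollary 1 reduces the comparison of societies to estimates for random walks.

*Corollary 2:* Assume the hypotheses of Corollary 1, with $\beta_0=0$ and $a_{ii}=1/2$ for all $i$. The following statements hold almost surely for both long-run errors. Constants may depend on $\eta$, $\kappa$, and the parameters $\omega$, $\nu$, $\Delta$ below.

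(a) On every network, the error is at least $c(\delta^2/n+\delta^4)$. This order is attained if $A$ is symmetric with second-largest eigenvalue at most $1-\omega$, where $\omega>0$.

(b) On the torus $(\mathbb Z/L\mathbb Z)^\nu$, with $L\ge3$, $n=L^\nu$, and equal weights on nearest neighbors, the error has order

$$\frac{\delta^2}n+\begin{cases}\delta^3,&\nu=1,\\ \delta^4\log(1/\delta),&\nu=2,\\ \delta^4,&\nu\ge3.\end{cases}$$

(c) If $A$ is doubly stochastic and its nonzero entries are at least $\omega$, the error is at most $C(\delta^2/n+\delta^3)$.

(d) On an undirected planar graph with degrees at most $\Delta$, where each agent weights her neighbors equally, the error is at least $c\,\delta^4\log(1/\delta)$.

Up to constants, a ring thus stops benefiting from new members at size $1/\delta$, while an expander benefits up to size $1/\delta^2$. For small $\delta$, Theorem 3 applies to each once its size exceeds a constant multiple of that threshold.

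*Proof:* It suffices to estimate $\Gamma(\gamma)$ at $\gamma=\delta^2/2$.

(a) The lower bound follows from (4). A symmetric $A$ with diagonal $1/2$ has eigenvalues in $[0,1]$. Hence $\rho_k(A)=n^{-1}\operatorname{tr}A^{2k}\le1/n+(1-\omega)^{2k}$, which gives the upper bound.

(b) The eigenvalues of $A$ are

$$\lambda_z=\frac12+\frac1{2\nu}\sum_{l=1}^\nu\cos(2\pi z_l/L),\qquad z\in\mathbb Z^\nu\cap(-L/2,L/2]^\nu .$$

They lie in $[0,1]$ and satisfy $1-\lambda_z\asymp|z|^2/L^2$. This gives the standard estimate

$$\rho_k(A)=\frac1n\sum_z\lambda_z^{2k}\asymp\frac1n+(1+k)^{-\nu/2}.$$

For the upper bound use $\lambda_z^{2k}\le e^{-ck|z|^2/L^2}$, and for the lower bound keep only the terms with $|z|\le cL/\sqrt{1+k}$. Summing over $k$, we find that $\Gamma(\gamma)$ has order $1/(n\gamma)$ plus $\gamma^{-1/2}$, $\log(1/\gamma)$, or $1$ in the three cases.

(c) We use the classical method of Nash [15]. Let $P$ be a probability vector and $s=\sum_jP_j^2$. Double stochasticity gives

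$$s-\sum_j(PA)_j^2=\sum_j\sum_{i<l}a_{ij}a_{lj}(P_i-P_l)^2\ge\omega^2\sum_{\{i,l\}}(P_i-P_l)^2,$$

where the last sum is over pairs linked in at least one direction.

Suppose that $s\ge4/n$. Some entry of $P$ is at least $s$, and at most $2/s<n$ entries are at least $s/2$. So $P$ falls by at least $s/2$ along some simple path with at most $2/s$ links. By the Cauchy–Schwarz inequality, the right side is at least $\omega^2s^3/8$.

Each multiplication by $A$ therefore raises $s^{-2}$ by at least $\omega^2/4$ while $s\ge4/n$, and never raises $s$. Hence $\rho_k(A)\le4/n+2/(\omega\sqrt k)$ for $k\ge1$. Summing gives $\Gamma(\gamma)\le C(1/(n\gamma)+\gamma^{-1/2})$.

(d) We use the following theorem of Gurel-Gurevich and Nachmias [16]. For every $\Delta$ there is a $C_\Delta\ge1$ such that, on any finite connected planar graph with degrees at most $\Delta$ and for any $T\ge2$, simple random walk from a uniformly chosen vertex avoids that vertex at all times $1,\dots,T$ with probability at most $C_\Delta/\log T$.

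Write $A=(I+W)/2$, where $W$ is the transition matrix of simple random walk. Reversibility and $v_j\ge1/(n\Delta)$ give $\rho_k(A)\ge\operatorname{tr}A^{2k}/(n\Delta)$. Each eigenvalue $w$ of $W$ satisfies $1-(1-\gamma)(1+w)^2/4\le1+\gamma-w$. Therefore

$$\Gamma(\gamma)\ge\frac1{n\Delta}\sum_w\frac1{1+\gamma-w}=\frac1{n\Delta}\sum_{k\ge0}\frac{\operatorname{tr}W^k}{(1+\gamma)^{k+1}}\ge\frac cn\sum_{k\le1/\gamma}\operatorname{tr}W^k .$$

Since $\Gamma\ge1$, we may assume that $\gamma$ is small. Let $T=\lfloor\gamma^{-1/2}\rfloor$ and $N=\lfloor\log T/(4C_\Delta)\rfloor$. For at least half of the vertices, the probability of not returning within $T$ steps is at most $2C_\Delta/\log T$. From such a vertex, with probability at least $1/2$, each of the first $N$ excursions lasts at most $T$ steps. As $NT\le1/\gamma$, the last sum is at least $nN/4$. Thus $\Gamma(\gamma)\ge c\log(1/\gamma)$. ∎

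## VII. Conclusions

We examined the learning rule of [1] when no agent entertains the true state, assuming independent signals, likelihoods bounded below, and comparable self-confidences. Nearby false states whose mixture reproduces the truth guarantee an error of order at most $a^2\delta^4\Gamma(a\delta^2)$. This order is exact on every strongly connected network when agents share a signal structure and all entertained states are at distance of order $\delta$ from the truth. In that setting, at fixed self-confidence, social influence can reduce the error from order $\delta^2$ to order $\delta^4$ and no further.

Two questions remain open. When distant states are also entertained, Theorem 1 still applies, but Theorem 2 may lose the dependence on the network. We do not know whether such states can lower the order of the error. Our constants also depend on the ratio between the largest and smallest self-confidence, and we have not found a formula that is uniform in this ratio.
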